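# Prediction-Assisted Pricing and Admission for LLM APIs Has a Fourth-Root Regret Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM platform commits to a price, a model tier, and a token cap before it knows how much capacity a request will use. Wong (2026) studies this problem with $T$ requests, $J$ segment–product cells, hard capacities, and offline predictions of the cell means that are accurate to within $\varepsilon$. For fixed capacity rates, the regret bound stated there is $\widetilde O(\sqrt T+\min\{T\varepsilon,\sqrt{JT}\})$ plus the number of reservation overrides. It stays at $\sqrt T$ even when the predictions are exact.

We determine how much revenue must be lost relative to the best feasible policy that knows every distribution. For a fixed number of resources and fixed capacity rates, we give a policy that is feasible on every sample path and has regret
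$$O\Big((JT\log(eJ))^{1/4}+\min\{T\varepsilon,\sqrt{JT}\}\Big).$$
No nondegeneracy, gap, or minimum-variance condition is needed. Against the fluid benchmark, the same policy attains the earlier rate with no logarithms and no override term.

With three or more resources, every policy has worst-case regret $\Omega((JT)^{1/4}+\min\{T\varepsilon,\sqrt{JT}\})$. Thus the minimax rate is determined up to a factor $(\log(eJ))^{1/4}$, and up to constants for a fixed menu size. With exact predictions it is $\Theta(T^{1/4})$, while the earlier controller can lose $\Omega(\sqrt T)$ against the same benchmark.

## 1 Introduction

Two LLM products can have the same average token use and very different effects on a capacity budget. One may always run to a short cap, while the other produces outputs of widely varying length. When several resources are nearly tight, variability exhausts one of them early and strands the others. A forecast of average revenue and average consumption does not reveal this cost.

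Wong (2026) introduced a model of pricing and admission with such forecasts, together with a controller, Prediction-Clipped UCB (PC-UCB). The main theorem of that paper states that regret against the fluid relaxation is
$$\widetilde O\Big(\sqrt T+(1+\bar\Lambda)\min\{T\varepsilon,\sqrt{JT}\}+M_T\Big).\tag{1}$$
Here $\bar\Lambda$ caps the shadow prices, and $M_T$ counts the rounds in which a capacity check overrides the controller. According to (1), accuracy beyond $\varepsilon=T^{-1/2}$ brings no further benefit.

The term $\sqrt T$ covers two different losses. One is the gap between the fluid relaxation and the best feasible policy, which no controller can recover. The other is the controller's own shortfall. We isolate the second loss and find its minimax order. To bring it below $\sqrt T$, a controller must learn consumption covariances, which are not predicted. Sampling a variable product itself strands capacity, so this learning has a price, and that price is of order $(JT)^{1/4}$.

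Our policy, Covariance-Aware Batched Planning (CABP), has three phases. It first estimates covariances while following a nearly optimal fluid plan. It then runs a robust dynamic program that reads consumption only at the ends of batches. A short final phase absorbs any excess consumption.

### 1.1 Contributions

**A fourth-root guarantee.** Theorem 2 replaces the floor $\sqrt T$ by $(JT\log(eJ))^{1/4}$, measured against the optimal dynamic policy. It holds uniformly over all bounded outcome distributions. The same theorem gives the fluid rate in (1) without logarithms or $M_T$.

**A matching lower bound.** Theorem 3 shows that $(JT)^{1/4}$ is unavoidable even when every mean is known exactly. Prediction accuracy therefore matters down to $\varepsilon\approx J^{1/4}T^{-3/4}$, and no further.

**A separation from control based on means.** Proposition 2 gives an exactly predicted two-product instance on which PC-UCB loses $\Omega(\sqrt T)$ against the optimal dynamic policy. The improvement thus requires a different controller as well as a tighter benchmark.

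### 1.2 What is not claimed

CABP is explicit, but its dynamic program is large, and we claim no running-time bound. The fourth-root guarantee takes the segment probabilities as given, as in Wong's baseline model. Our constants depend on the number of resources and are linear in the inverse of the smallest capacity rate, which can exceed $\bar\Lambda$. The lower bound uses three resources, so a smaller floor may be possible with one or two. We report no experiments.

## 2 Related Work

### 2.1 Revenue management and pricing with predictions

The model and the question come from Wong (2026), although our proofs do not rely on (1). Ao, Jiang, and Simchi-Levi (2026) study imperfect offline information in resource-constrained pricing with affine demand. Cheung and Lyu (2024) study unconstrained bandits with offline data of bounded bias.

Constant regret is possible without nondegeneracy when there are finitely many request types and consumption is known before the decision (Bumpensanti and Wang, 2020; Vera and Banerjee, 2021; Li and Zhang, 2026). Here consumption is revealed afterwards and has an unknown law.

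The observation that fluid-equivalent plans can differ through their variance is not ours. It underlies a recent constant-regret result for multinomial logit choice (arXiv:2612.29836), where the choice model determines the covariance. In our setting the covariance is arbitrary and must be learned.

### 2.2 Online allocation and knapsack learning

Without predictions, the problem is a contextual form of bandits with knapsacks (Badanidiyuru, Kleinberg, and Slivkins, 2018). For coarse predictions we use the standard Lagrangian method (Immorlica et al., 2022; Balseiro, Lu, and Mirrokni, 2023).

Logarithmic bounds are known under structural conditions, with instance-dependent constants (Flajolet and Jaillet, 2015; Sankararaman and Slivkins, 2021; Chen et al., 2024). Chen et al. also prove a $\sqrt T$ gap between the fluid and dynamic optima under degeneracy. We know of no earlier uniform $o(\sqrt T)$ guarantee for known means and unknown consumption laws, and of no earlier fourth-root lower bound for that problem.

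### 2.3 Approximation in stochastic control

Several of our tools are adapted from other settings.

- Robust dynamic programming is due to Iyengar (2005) and Nilim and El Ghaoui (2005). Charging the adversary for its deviation follows Hansen and Sargent (2001).
- Our batches resemble the piecewise constant controls of Krylov (1999) and Jakobsen, Picarelli, and Reisinger (2019). We analyze them with per-action queues, a device used for delayed bandits by Joulani, György, and Szepesvári (2013).
- The exploration plan is a log-barrier design, in the spirit of Kiefer and Wolfowitz (1960) and of inverse-gap weighting (Foster and Rakhlin, 2020).
- Our Gaussian approximation adapts the exchangeable-pair argument of Bonis (2020); see also Zhai (2018). We include a proof because we need non-identical summands and singular covariances.

## 3 System Model

### 3.1 Requests, products, and feedback

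In each round $t=1,\dots,T$, a segment $x\in\{1,\dots,K\}$ is drawn independently with known probability $q_x>0$. The platform observes it and offers one of $A$ products or nothing. A *cell* is a pair $j=(x,a)$, and $J=KA$.

An offer in cell $j$ produces an observed revenue and consumption $(R_t,C_t)\in[0,1]\times[0,1]^m$, drawn afresh from an unknown law. The means are $r_j$ and $c_j$, and the consumption covariance is $\Sigma_j$. Making no offer produces zero. An *instance* $\theta$ is the list of the $J$ laws. This includes the case in which revenue is a posted price times a purchase indicator, and all our lower-bound instances have that form.

### 3.2 Capacity and the meter

Capacity is $Tb$, where $b\in(0,1]^m$. We write $\Lambda=1/\min_i b_i$. A policy is *feasible* if $\sum_tC_t\le Tb$ almost surely.

Our policies use a *meter*: they stop making offers as soon as some resource has less than one unit left. A metered policy is feasible on every path. It also passes Wong's reservation check for any envelopes in $[0,1]^m$.

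### 3.3 Offline predictions

The platform knows predictions $\tilde r_j\in[0,1]$ and $\tilde c_j\in[0,1]^m$, and a radius $\varepsilon\in[0,1]$, such that
$$|\tilde r_j-r_j|\le\varepsilon,\qquad \|\tilde c_j-c_j\|_\infty\le\varepsilon\qquad\text{for all }j.\tag{2}$$

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathcal W_2$ the quadratic Wasserstein distance. The symbols $\lesssim$ and $O_m(\cdot)$ hide factors that depend only on $m$.

## 4 Dynamic and Fluid Benchmarks

### 4.1 The optimal dynamic policy

Let $V^\pi$ be the expected revenue of policy $\pi$. Let $V^\star$ be its supremum over feasible nonanticipating policies that know $\theta$. Our regret is $V^\star-V^\pi$. The upper and lower regret bounds also hold if this supremum is restricted to policies that pass the reservation check.

### 4.2 The fluid relaxation

A *plan* is a point of
$$\mathcal Y=\Big\{y\in\mathbb R_+^J:\ \sum_a y_{x,a}\le q_x\text{ for all }x\Big\}.$$
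Running $y$ means offering product $a$ to segment $x$ with probability $y_{x,a}/q_x$. Put $r(y)=\sum_jy_jr_j$ and $c(y)=\sum_jy_jc_j$. The fluid value is $\mathrm{OPT}=Tv$, where
$$v=\max\{r(y):y\in\mathcal Y,\ c(y)\le b\}.$$
The expected cell frequencies of any policy form a plan, so $V^\star\le\mathrm{OPT}$.

We measure excess consumption in rounds' worth of capacity:
$$g(z)=\max\{0,\max_i z_i/b_i\},\qquad \Phi(y)=r(y)-g(c(y)-b).$$
The function $g$ is sublinear and nondecreasing, and $g(z)\le\Lambda\|z\|_\infty$. Define $\tilde\Phi$ in the same way from the predictions, and let $\tilde y$ maximize it over $\mathcal Y$.

**Lemma 1 (Stationary plans).** *We have $\max_{\mathcal Y}\Phi=v$ and $|\tilde\Phi-\Phi|\le2\Lambda\varepsilon$. Running $y$ under the meter for $h$ rounds, from remaining capacity $hb-z$, earns expected revenue at least*
$$h\Phi(y)-g(z)-\Lambda-\sqrt{2m\Lambda h}.$$

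In particular, $\mathrm{OPT}-V^\star\le\Lambda+\sqrt{2m\Lambda T}$.

**Proposition 1 (Shadow-price control).** *There is a metered policy, which does not use $q$, such that*
$$\mathrm{OPT}-V^\pi\lesssim\Lambda\big(\sqrt T+\min\{T\varepsilon,\sqrt{JT}\}\big).$$

Both statements follow from standard arguments, given in Appendix A.

## 5 Covariance-Aware Batched Planning

### 5.1 Parameters

Set $L=\log(eJ)$ and $s=(JLT)^{1/4}$. The three phase lengths and the batch length are
$$n=\lceil s^2\rceil,\qquad \ell=\lceil11\Lambda s^2\rceil,\qquad T'=T-n-\ell,\qquad H=\lceil\sqrt{T/J}\,\rceil.$$
Also set
$$\bar\varepsilon=\varepsilon+1/T,\qquad\beta=\Lambda/s,\qquad\kappa=\beta+\Lambda\bar\varepsilon.$$
Two constants $\gamma_0,\gamma_1$, depending only on $m$, are fixed in Section 6. The *main regime* is
$$\varepsilon\le\sqrt{J/T}\qquad\text{and}\qquad T\ge\gamma_0\Lambda s^2.\tag{3}$$
In this regime the policy rounds each observed consumption coordinate up to a multiple of $1/T$. It uses the rounded values everywhere, including in the meter.

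### 5.2 Exploration and covariance estimates

For the first $n$ rounds the policy runs
$$y^\circ=\arg\max_{y\in\mathcal Y}\Big\{\tilde\Phi(y)+\frac\kappa J\sum_j\log y_j\Big\}.$$
It splits the observations of each cell into consecutive disjoint pairs $(C,C')$. The estimate $\hat\Sigma_j$ is the average of $\frac12(C-C')(C-C')^\top$ over these pairs, or zero if there is no pair.

A *model* $\vartheta$ assigns to each cell a consumption law on $\{0,1/T,\dots,1\}^m$, with mean $c_j(\vartheta)$ and covariance $\Sigma_j(\vartheta)$. Define
$$d_j(\vartheta)=\big\|\Sigma_j(\vartheta)^{1/2}-\hat\Sigma_j^{1/2}\big\|_F$$
and the compact set of plausible models
$$\mathcal U=\big\{\vartheta:\ \|c_j(\vartheta)-\tilde c_j\|_\infty\le\bar\varepsilon,\ \ ny_j^\circ\, d_j(\vartheta)^2\le\gamma_1\log T\ \text{ for all }j\big\}.$$

### 5.3 Batched robust planning

Split the next $T'$ rounds into $k_*=\lceil T'/H\rceil$ batches of length at most $H$. A *batch rule* $\varphi$ chooses each action from the segments seen so far in the batch, including the current one. It does not use outcomes from that batch. A rule induces a random vector $\nu\in\mathbb Z_+^J$ of cell counts. Let $S_\vartheta(\nu)$ be a sum of independent consumptions, with $\nu_j$ drawn from cell $j$ of $\vartheta$.

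The terminal penalty is
$$F(z)=g(z)+T\,\mathbf 1\{g(z)>8\Lambda s^2\}.$$
Let $w$ denote consumption since the start of this phase. Set $W_{k_*+1}(w)=-F(w-T'b)$ and
$$W_k(w)=\max_\varphi\ \mathbb E_\nu\min_{\vartheta\in\mathcal U}\Big\{\sum_j\nu_j\big(\tilde r_j+\beta d_j(\vartheta)^2\big)+\mathbb E\,W_{k+1}\big(w+S_\vartheta(\nu)\big)\Big\}.\tag{4}$$
Thus an adversary selects a plausible model for each batch and pays for departing from the estimated covariances. There are finitely many states and rules, and the minima are attained by compactness.

**Algorithm 1 (CABP).** All steps run under the meter.

1. If $\varepsilon>\sqrt{J/T}$, use the policy of Proposition 1 throughout.
2. Otherwise, if $T<\gamma_0\Lambda s^2$, run $\tilde y$ throughout.
3. Otherwise, use three phases.
   - *Exploration.* Run $y^\circ$ for $n$ rounds and form $\mathcal U$. Stop if it is empty.
   - *Planning.* In each batch $k$, use a rule that attains the maximum in (4).
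   - *Closing.* Run $\tilde y$ for the last $\ell$ rounds.

## 6 Theoretical Analysis

### 6.1 Conventions

Sections 6.1–6.3 concern the main regime. Take $\gamma_1$ from Lemma 3 below, and then take $\gamma_0$ large. Condition (3) gives $T'\ge T/2$, $\Lambda\le T$, and
$$JL\le s^2\le T\le s^4,\qquad \max\{JH,\ k_*,\ T\bar\varepsilon\}\le2s^2,\qquad \gamma_1J\log T\le s^2/2.\tag{5}$$
For the last inequality, put $u=T/(JL)\ge\gamma_0^2$. Then $J\log T/s^2=\log T/(L\sqrt u)\le(2+\log u)/\sqrt u$.

In this regime, $\theta,c_j,\Sigma_j,\Phi$, and $v$ refer to the instance with rounded consumption. It satisfies (2) with radius $\bar\varepsilon$. Let $V^+$ be its optimal dynamic value with capacity $Tb+\mathbf 1$. Rounding adds at most one unit of each resource in total, so the original benchmark satisfies $V^\star\le V^+$.

The rounded problem is a finite Markov decision process. Let $\pi^+$ be an optimal policy that uses only segments and consumptions, and let $y^+\in\mathcal Y$ be its expected cell frequencies. Then $r(y^+)=V^+/T$ and $c(y^+)\le b+\mathbf 1/T$. With Lemma 1, this gives
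$$V^+-\Lambda\le T\Phi(y^+)\le Tv\le V^++\Lambda+\sqrt{2m\Lambda T}.\tag{6}$$

We first analyze exploration and planning with the meter switched off. Appendix F restores it.

### 6.2 Confidence event

**Lemma 2 (Coverage).** *We have $\Phi(y^\circ)\ge v-5\kappa$. For every $y\in\mathcal Y$,*
$$\sum_j\frac{y_j}{y_j^\circ}\le J\min\Big\{5+\frac{v-\Phi(y)}\kappa,\ 3s\Big\}.$$

So exploration is cheap, and it covers every nearly optimal plan.

**Lemma 3 (Covariance confidence).** *Let $Z=\max_jny_j^\circ d_j(\theta)^2$. Then $\mathbb EZ\lesssim L$. For a suitable $\gamma_1=\gamma_1(m)$, we have $\mathbb P(Z>\gamma_1\log T)\le1/T$.*

On the event $Z\le\gamma_1\log T$, the true model lies in $\mathcal U$. Both lemmas are proved in Appendix B.

### 6.3 From covariance confidence to control

The next lemma shows that reading consumption only between batches costs little.

**Lemma 4 (Delayed feedback).** *There is an unmetered randomized policy for $T'$ rounds that knows $\theta$ and selects a batch rule at the start of each batch, whose cell counts $N_j$ and excess consumption $z=\sum_tC_t-T'b$ satisfy*
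$$\mathbb EN_j=T'y_j^+,\qquad \mathbb E\,g(z)^4\lesssim(\Lambda s)^4.$$

The policy imitates $\pi^+$ but reports old observations to it; see Appendix C. Within one batch, only two moments matter.

**Lemma 5 (Batch comparison).** *Let $\bar S_\vartheta(\nu)=S_\vartheta(\nu)-\mathbb ES_\vartheta(\nu)$. For all models $\vartheta,\vartheta'$ and counts $\nu$,*
$$\mathcal W_2^2\big(\bar S_\vartheta(\nu),\bar S_{\vartheta'}(\nu)\big)\lesssim1+\sum_j\nu_j\big\|\Sigma_j(\vartheta)^{1/2}-\Sigma_j(\vartheta')^{1/2}\big\|_F^2.$$

The proof is in Appendix D. Delay causes a squared consumption error of order $JH$, and the constant in Lemma 5 is paid about $T/H$ times. Our choice of $H$ makes both of order $\sqrt{JT}$.

**Theorem 1 (Planning bound).** *Condition on exploration data with $Z\le\gamma_1\log T$. Let $N_j$ and $z$ be the counts and excess consumption of the unmetered planning phase. Then*
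$$U:=\mathbb E\Big[\sum_jN_jr_j-F(z)\Big]\ \ge\ \frac{T'}TV^+-O_m\big(\Lambda s(1+Z/L)+\Lambda T\varepsilon\big).$$

Appendix E proves this by playing the policy of Lemma 4 against the adversary in (4).

### 6.4 The minimax rate

**Theorem 2 (Fourth-root interpolation).** *On every instance satisfying (2), CABP is feasible on every sample path and*
$$V^\star-V^{\mathrm{CABP}}\lesssim\Lambda\Big((JT\log(eJ))^{1/4}+\min\{T\varepsilon,\sqrt{JT}\}\Big).\tag{7}$$
*It also satisfies*
$$\mathrm{OPT}-V^{\mathrm{CABP}}\lesssim\Lambda\Big(\sqrt T+\min\{T\varepsilon,\sqrt{JT}\}\Big).\tag{8}$$

Appendix F derives this from Theorem 1.

**Theorem 3 (Lower bound).** *There are absolute constants $c,T_0>0$ with the following property. Let $m\ge3$, $T\ge T_0$, $2\le J\le T$, and $\varepsilon\in[0,1]$. There are predictions for one segment and $J$ products, with $b=\frac12\mathbf 1$, such that every policy feasible on all instances satisfying (2) has*
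$$V^\star-V^\pi\ge c\Big((JT)^{1/4}+\min\{T\varepsilon,\sqrt{JT}\}\Big)$$
*on one of those instances.*

The construction has one deterministic product and $J-1$ variable products with a slightly higher price. One variable product may have a noise level lower by about $\delta$, which would be worth $\delta\sqrt T$. Finding out takes about $J/\delta^2$ offers, and a fruitless search strands about $\sqrt J/\delta$ units of capacity. The two losses balance at $(JT)^{1/4}$. The main difficulty is to show that adaptive stopping cannot undo the stranding. Appendices G and H give the proof.

**Corollary 1 (Three information regimes).** *Fix $m\ge3$ and a bound $\Lambda\le\Lambda_0$ with $\Lambda_0\ge2$. Let $T\ge T_0$ and $2\le J\le T$. Up to constants and a factor of at most $(\log(eJ))^{1/4}$, the minimax regret for worst-case predictions is as follows.*

| Prediction radius | Minimax regret |
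|---|---|
| $\varepsilon\le J^{1/4}T^{-3/4}$ | $(JT)^{1/4}$ |
| $J^{1/4}T^{-3/4}\le\varepsilon\le\sqrt{J/T}$ | $T\varepsilon$ |
| $\varepsilon\ge\sqrt{J/T}$ | $\sqrt{JT}$ |

*For fixed $J$, it is $\Theta(T^{1/4}+\min\{T\varepsilon,\sqrt T\})$.*

## 7 Structural Implications for LLM Product Design

### 7.1 A product that is dominated on average can be essential

Call a product *mean-dominated* if another has the same mean consumption, the same envelope, and strictly higher mean revenue.

**Proposition 2 (Cost of ignoring variability).** *For every large $T$ there is an instance with one segment, two products, $m=3$, $b=\frac12\mathbf 1$, and $\varepsilon=0$ on which $\mathrm{OPT}-V^\star=\Omega(\sqrt T)$. One product is mean-dominated. Every feasible policy whose probability of ever offering that product is at most $1/T$ has $V^\star-V^\pi=\Omega(\sqrt T)$.*

The proof is in Appendix H. With exact predictions, PC-UCB never offers a mean-dominated product on its confidence event. The proposition therefore applies to PC-UCB with confidence level $1-1/T$. It also applies to policies that offer only products in the support of a re-solved fluid optimum. CABP loses $O(T^{1/4})$ on the same instance.

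The first assertion of the proposition, together with Theorem 3, also shows that (8) has the optimal order.

### 7.2 What a platform needs to measure

CABP uses its exploration data only through covariances, including those between different resources. During planning it reads consumption only $O(\sqrt{JT})$ times, apart from the meter. By Theorem 3, learning finer features of the output-length distribution cannot improve the worst-case order in $T$.

## 8 Conclusion

Accurate predictions of means leave a smaller learning problem, which is to find out how variable each product is. With at least three resources, its minimax cost is $(JT)^{1/4}$, up to a factor $(\log(eJ))^{1/4}$. We leave open the removal of that factor, the exact floor for one or two resources, and the design of a fast controller with the same guarantee.

## Appendix A. Proofs of the Fluid Bounds

**Proof of Lemma 1.** Let $\gamma=g(c(y)-b)$. The plan $y/(1+\gamma)$ is fluid feasible, so $r(y)\le(1+\gamma)v\le v+\gamma$. Hence $\Phi\le v$, with equality at a fluid optimum. By (2), $|\tilde\Phi-\Phi|\le(1+\Lambda)\varepsilon\le2\Lambda\varepsilon$.

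For the revenue bound we may assume $\gamma\le1$, since otherwise $\Phi(y)<0$. Let $N\le h$ be the number of rounds played before the meter stops, and let $M=\sum_{t\le N}(C_t-c(y))$. If $N<h$, some resource has $Nc_i(y)+M_i>hb_i-z_i-1$. So in all cases
$$h-N\le h\gamma+g(M)+g(z)+\Lambda.$$
Optional stopping gives $\mathbb EM_i^2\le hc_i(y)\le2hb_i$, and hence $\mathbb Eg(M)\le\sqrt{2m\Lambda h}$. The expected revenue is $r(y)\mathbb EN\ge hr(y)-\mathbb E(h-N)$. ∎

**Proof of Proposition 1.** Let $\tau$ be the number of rounds played before the meter stops. Choose prices $\lambda_t\in\{\lambda\ge0:\lambda\cdot b\le1\}$ by projected gradient descent on the losses $\lambda\cdot(b-C_t)$, with step $\Lambda/\sqrt{mT}$. Its regret on every prefix is $O_m(\Lambda\sqrt T)$ (Zinkevich, 2003).

Compare with $\lambda=0$ if $\tau=T$. Otherwise compare with $e_i/b_i$ for an exhausted resource $i$. In both cases,
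$$\sum_{t\le\tau}\lambda_t\cdot(b-C_t)\le-(T-\tau)+O_m(\Lambda\sqrt T).\tag{9}$$

Give each action the payoff $R_t+\lambda_t\cdot(b-C_t)\in[-\Lambda,2]$ that it would produce, and set all payoffs to zero after round $\tau$.

- If $\varepsilon\le\sqrt{J/T}$, choose the action with the largest predicted payoff. This loses at most $4\Lambda\varepsilon$ per round in expectation.
- Otherwise, run one copy of Tsallis-INF per segment on the rescaled payoffs. With $A+1$ actions and losses in $[0,1]$, its expected regret against each fixed action after $h$ rounds is $O(\sqrt{Ah})$, even for adaptive losses (Zimmert and Seldin, 2021, Theorem 1). Conditioning on the segment sequence and applying Cauchy–Schwarz gives a total loss of $O(\Lambda\sqrt{JT})$.

A fluid-optimal plan has conditional expected payoff at least $v$ in each round $t\le\tau$. Therefore
$$\mathbb E\sum_{t\le\tau}\big[R_t+\lambda_t\cdot(b-C_t)\big]\ge v\,\mathbb E\tau-O\big(\Lambda\min\{T\varepsilon,\sqrt{JT}\}\big).$$
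Combine this with (9) and $v\le1$. ∎

## Appendix B. Proofs of the Coverage and Confidence Lemmas

**Proof of Lemma 2.** The barrier forces $y^\circ>0$. Move from $y^\circ$ toward $y$ and use concavity of $\tilde\Phi$. Optimality of $y^\circ$ gives
$$\frac\kappa J\sum_j\frac{y_j}{y_j^\circ}\le\kappa+\tilde\Phi(y^\circ)-\tilde\Phi(y).$$
Since $|\tilde\Phi-\Phi|\le2\kappa$, the right side is at most $5\kappa+\Phi(y^\circ)-\Phi(y)$. The left side is nonnegative, so a fluid-optimal $y$ gives $\Phi(y^\circ)\ge v-5\kappa$. Using $\Phi(y^\circ)\le v$ gives the first branch of the minimum. The second follows from $-\Lambda\le\tilde\Phi\le1$ and $\kappa\ge\Lambda/s$. ∎

**Proof of Lemma 3.** Fix a cell, drop its index, and fix $u\ge1$. Condition on having $k\ge1$ pairs, and put $\tau=u/k$. Let $e_i$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_i$.

For $Y=(C-C')/\sqrt2$, the variable $(e_i\cdot Y)(e_l\cdot Y)$ is bounded by $m$ and has variance at most $m\lambda_i$. By Bernstein's inequality, with probability at least $1-2m^2e^{-u}$,
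$$|(\hat\Sigma-\Sigma)e_i|^2\lesssim\tau\max\{\lambda_i,\tau\}\qquad\text{for all }i.$$

For all $a,\lambda\ge0$,
$$(\sqrt a-\sqrt\lambda)^2\le\tau+\frac{(a-\lambda)^2}{\max\{\lambda,\tau\}}.$$
Indeed, the left side is at most $(a-\lambda)^2/\lambda$ when $\lambda>0$, and it is always at most $|a-\lambda|\le\tau+(a-\lambda)^2/\tau$. Apply this inequality in the spectral decomposition of $\hat\Sigma$, with $\lambda=\lambda_i$:
$$|(\hat\Sigma^{1/2}-\Sigma^{1/2})e_i|^2\le\tau+\frac{|(\hat\Sigma-\Sigma)e_i|^2}{\max\{\lambda_i,\tau\}}\lesssim\tau.$$
Summing over $i$ gives $d(\theta)^2\lesssim u/k$.

The number of observations is binomial with mean $\mu=ny^\circ_j$. If $\mu\le8u$, then $\mu d(\theta)^2\lesssim u$, because $d(\theta)\lesssim1$. Otherwise a Chernoff bound gives $k\ge\mu/8$, except with probability $e^{-u}$. A union bound over cells yields
$$\mathbb P(Z>\gamma u)\le(2m^2+1)Je^{-u}$$
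for some $\gamma=\gamma(m)$. Both claims follow, using $J\le T$. ∎

## Appendix C. Proof of the Delayed-Feedback Lemma

Simulate $\pi^+$ for $T$ virtual rounds. Choose a uniformly random set $I$ of $T'$ virtual rounds, and identify them in order with the real rounds. In rounds outside $I$, simulate the segment and the consumption privately. In rounds of $I$, show $\pi^+$ the real segment and take its action.

The consumption reported in rounds of $I$ comes from a tape $\xi_{j,1},\xi_{j,2},\dots$ for each cell. The first $H$ entries are private draws from the cell's law. Entry $H+i$ is the real consumption at the $i$th real use of the cell. At that use, we report entry $i$ to $\pi^+$.

A reported entry is either private or at least $H$ real rounds old. It therefore never comes from the current batch. Given the private randomness and the earlier batches, the policy follows a batch rule.

We may regard the tapes as independent i.i.d. sequences drawn in advance, which $\pi^+$ reads in order. Given $I$, the virtual history thus has the law of an ordinary run of $\pi^+$. So it is independent of $I$, and $\mathbb EN_j=T'y_j^+$. Given $I$ and the virtual history, the unread entries remain independent with their original laws.

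Write $C'_t$ for the virtual consumptions. The real total is
$$\sum_{t\in I}C'_t+\sum_j\sum_{i=1}^H(\xi_{j,N_j+i}-c_j)-\sum_j\sum_{i=1}^H(\xi_{j,i}-c_j).$$
Each double sum is distributed as a sum of $JH\le2s^2$ independent, centered, bounded vectors. Its $L^4$ norm is $O_m(s)$.

Let $h=T-T'\lesssim\Lambda s^2$. Since $\sum_{t\le T}C'_t\le Tb+\mathbf 1$,
$$\sum_{t\in I}C'_t\le T'b+\mathbf 1-e,\qquad e=\sum_{t\notin I}C'_t-\frac hT\sum_{t\le T}C'_t.$$
Given the virtual history, $e_i$ is the centered sum of a sample of size $h$ drawn without replacement. The population lies in $[0,1]$ and has mean at most $b_i+1/T\le2b_i$.

The expectation of a convex function of such a sum is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb Ee_i^4\lesssim(hb_i)^2+hb_i$, and so $\mathbb E(e_i/b_i)^4\lesssim(\Lambda s)^4$. Sublinearity and monotonicity of $g$ finish the proof. ∎

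## Appendix D. Proof of the Batch-Comparison Lemma

We show that if $X_1,\dots,X_h$ are independent and centered, $|X_i|\le1$, and $S=\sum_iX_i$ has covariance $V$, then
$$\mathcal W_2(S,N(0,V))\lesssim1.\tag{10}$$
After rescaling, (10) places $\bar S_\vartheta(\nu)$ within $O_m(1)$ of $\sum_j\sqrt{\nu_j}\,\Sigma_j(\vartheta)^{1/2}G_j$, where the $G_j$ are independent standard Gaussian vectors. Using the same $G_j$ for $\vartheta'$ proves the lemma.

**Interpolation.** Choose coordinates with $V=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Let $G$ be an independent standard Gaussian vector. For $u\in[0,1]$, set
$$\Gamma=(1-u)V+I,\qquad Y_u=\sqrt u\,S+\Gamma^{1/2}G.$$
Then $Y_0\sim N(0,V+I)$ and $Y_1=S+G$, so it suffices to bound $\mathcal W_2(Y_0,Y_1)$. The derivative of the path is
$$\dot Y_u=\frac S{2\sqrt u}-\frac12V\Gamma^{-1/2}G.$$
The laws of $Y_u$ solve the continuity equation with velocity $\mathbb E[\dot Y_u\mid Y_u]$. Therefore (Ambrosio, Gigli, and Savaré, 2008, Theorem 8.3.1)
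$$\mathcal W_2(Y_0,Y_1)\le\int_0^1\big\|\mathbb E[\dot Y_u\mid Y_u]\big\|_{L^2}\,du.$$
Fix $u\in(0,1)$. By duality, we must bound $\mathbb E[\dot Y_u\cdot f(Y_u)]$ over smooth compactly supported vector fields $f$ with $\mathbb E|f(Y_u)|^2\le1$.

Let $\psi(x)=\mathbb Ef(\sqrt u\,x+\Gamma^{1/2}G)$. For a vector $d$, write $\bar d=\Gamma^{-1/2}d$. Gaussian integration by parts gives
$$\partial_d^k\psi(x)=u^{k/2}\,\mathbb E\big[f(\sqrt u\,x+\Gamma^{1/2}G)\,p_k(\bar d,G)\big].\tag{11}$$
Here $p_k(\bar d,G)=|\bar d|^k\mathrm{He}_k(\bar d\cdot G/|\bar d|)$ and $\mathrm{He}_k$ is the $k$th Hermite polynomial, so $\mathbb Ep_k^2=k!\,|\bar d|^{2k}$.

**Exchangeable pairs.** Let $X'_i$ be independent copies of the $X_i$, and let $D_i=X'_i-X_i$. Then $|\bar D_i|\le|D_i|\le2$. Swapping $X_i$ and $X_i'$ shows that
$$\mathbb E\big[D_i\cdot(\psi(S)+\psi(S+D_i))\big]=0.$$
Expand $\psi(S+D_i)$ to second order, with remainder $\rho_i=\frac12\int_0^1(1-t)^2\partial_{D_i}^3\psi(S+tD_i)\,dt$. Sum over $i$, and use (11) together with $\sum_i\mathbb E[D_i\cdot\psi(S)]=-\mathbb E[S\cdot\psi(S)]$. This gives
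$$4\sqrt u\,\mathbb E[\dot Y_u\cdot f(Y_u)]=\mathbb E\Big[f(Y_u)\cdot\Big(\sqrt u\,A_1+\frac u2A_2\Big)\Big]+\sum_i\mathbb E[D_i\cdot\rho_i],$$
where
$$A_1=\sum_iD_i\,p_1(\bar D_i,G)-2V\Gamma^{-1/2}G,\qquad A_2=\sum_iD_i\,p_2(\bar D_i,G).$$
Given $G$, both are centered sums of independent vectors. For $A_1$ this uses $\sum_i\mathbb ED_iD_i^\top=2V$, and for $A_2$ it uses the symmetry of $D_i$. Hence
$$\mathbb E|A_1|^2+\mathbb E|A_2|^2\lesssim\sum_i\mathbb E|\bar D_i|^2=2\operatorname{tr}(V\Gamma^{-1})\le\frac{2m}{1-u}.$$

**The remainder.** Take a third copy $X''_i$ and set $S''=S-X_i+X''_i$. This vector has the law of $S$ and is independent of $D_i$. For $t\in[0,1]$, the vector $e=\sqrt u\,\Gamma^{-1/2}(S+tD_i-S'')$ has norm at most $2$. Shifting $G$ in (11) gives
$$\partial^3_{D_i}\psi(S+tD_i)=u^{3/2}\,\mathbb E_G\Big[f(\sqrt u\,S''+\Gamma^{1/2}G)\,p_3(\bar D_i,G-e)\exp\big(e\cdot G-|e|^2/2\big)\Big].$$
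By Cauchy–Schwarz, its norm is at most a constant times
$$u^{3/2}|\bar D_i|^3\big(\mathbb E_G|f(\sqrt u\,S''+\Gamma^{1/2}G)|^2\big)^{1/2}.$$
Independence now gives $|\mathbb E[D_i\cdot\rho_i]|\lesssim u^{3/2}\mathbb E|\bar D_i|^3$. Since $\sum_i\mathbb E|D_{i,l}|^3\le4\lambda_l$, we obtain
$$\big\|\mathbb E[\dot Y_u\mid Y_u]\big\|_{L^2}\lesssim\frac1{\sqrt{1-u}}+\sum_{l=1}^m\frac{\lambda_l}{((1-u)\lambda_l+1)^{3/2}}.$$
Each of these $m+1$ terms integrates to at most $2$ over $[0,1]$. This proves (10). ∎

## Appendix E. Proof of the Planning Bound

All expectations are conditional on the exploration data, and $\theta\in\mathcal U$. Write
$$\mathcal E=\Lambda s(1+Z/L)+\Lambda T\varepsilon.$$

**Step 1: a coupled play against the adversary.** Run the policy of Lemma 4 on $\theta$, and call this the reference run. Denote its batch counts by $\nu_k$, its batch consumptions by $S_k$, and its excess by $z^{\rm ref}$.

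Alongside it, build a state $w_k$ with $w_1=0$. After batch $k$, let $\vartheta_k$ be the minimizer in (4) for $(w_k,\nu_k)$. Draw $S_k^\sharp\sim S_{\vartheta_k}(\nu_k)$, coupled with $S_k$ so that the centered sums attain the $\mathcal W_2$ distance. Set $w_{k+1}=w_k+S_k^\sharp$. These extra draws do not affect the reference run.

Let $\mathcal F_k$ contain the reference policy's private randomness and everything generated through batch $k$. The rule for batch $k$ is $\mathcal F_{k-1}$-measurable, and it is one of the candidates in (4). Iterating (4) gives
$$W_1(0)\ge\frac{T'}TV^+-T\varepsilon+\beta\,\mathbb EQ-\mathbb EF(z^\sharp),\tag{12}$$
where
$$Q=\sum_{k,j}\nu_{k,j}d_j(\vartheta_k)^2,\qquad z^\sharp=w_{k_*+1}-T'b.$$

Let $\Delta_k$ be the centered version of $S_k^\sharp$ minus the centered version of $S_k$, and let $M=\sum_k\Delta_k$. The $\Delta_k$ are martingale differences. By Lemma 5,
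$$\mathbb E\big[|\Delta_k|^2\mid\mathcal F_{k-1},\nu_k\big]\lesssim1+\sum_j\nu_{k,j}\big(d_j(\vartheta_k)^2+d_j(\theta)^2\big).\tag{13}$$
The means of two models in $\mathcal U$ differ by at most $2\bar\varepsilon$ in each coordinate. Thus
$$g(z^\sharp)\le g(z^{\rm ref})+2\Lambda T\bar\varepsilon+\Lambda|M|.\tag{14}$$

**Step 2: the linear part of the penalty.** By (5) and (6), $v-\Phi(y^+)\lesssim\Lambda/\sqrt T\le\kappa$. Lemma 2 then gives
$$\sum_jT'y_j^+d_j(\theta)^2\le\frac{ZT}n\sum_j\frac{y_j^+}{y_j^\circ}\lesssim\frac{ZJT}{s^2}=\frac{Zs^2}L.$$
Summing (13), we get $\mathbb E|M|^2\le\gamma\big(s^2(1+Z/L)+\mathbb EQ\big)$ for some $\gamma=\gamma(m)$. Now use $|M|\le|M|^2/(\gamma s)+\gamma s/4$ in (14), along with Lemma 4. This yields
$$\mathbb Eg(z^\sharp)\le\beta\,\mathbb EQ+O_m(\mathcal E).\tag{15}$$

**Step 3: the large penalty.** By (5) and (14), the event $g(z^\sharp)>8\Lambda s^2$ requires $g(z^{\rm ref})>2\Lambda s^2$ or $|M|>2s^2$. By Lemma 4, the first has probability $O_m(s^{-4})=O_m(1/T)$.

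For the second, note that $\mathbb E[\nu_k\mid\mathcal F_{k-1}]$, divided by the batch length, is a plan. Apply the definition of $\mathcal U$ and the second branch of Lemma 2 to (13). Almost surely,
$$\sum_k\mathbb E\big[|\Delta_k|^2\mid\mathcal F_{k-1}\big]\lesssim s^2+\frac{\log T}n\,TJs\lesssim s^3\log T.$$
Also $\mathbb E|\Delta_k|^8\lesssim H^4\lesssim s^8$, because each centered batch sum has at most $H$ conditionally independent bounded terms. The martingale Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.12) gives
$$\mathbb E|M|^8\lesssim\mathbb E\Big(\sum_k\mathbb E[|\Delta_k|^2\mid\mathcal F_{k-1}]\Big)^4+\sum_k\mathbb E|\Delta_k|^8\lesssim s^{12}\log^4T.$$
Since $T\le s^4$, Markov's inequality gives $T\,\mathbb P(|M|>2s^2)\lesssim\log^4T\lesssim s$.

Substitute these bounds and (15) into (12). The terms in $Q$ cancel, and
$$W_1(0)\ge\frac{T'}TV^+-O_m(\mathcal E).\tag{16}$$

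**Step 4: the actual planning phase.** Follow the maximizing rules, and bound each minimum in (4) by its value at $\vartheta=\theta$. This gives
$$U\ge W_1(0)-T\varepsilon-\beta\sum_j\mathbb EN_j\,d_j(\theta)^2.$$
Let $y=\mathbb EN/T'\in\mathcal Y$. Jensen's inequality gives $U\le T'\Phi(y)$. By Lemma 2 and $\beta\le\kappa$,
$$\beta\sum_j\mathbb EN_j\,d_j(\theta)^2\le\frac{\beta ZJ}{s^2}\Big(5T+\frac{T'v-U}\kappa\Big)\le\frac{5\Lambda sZ}L+\frac{ZJ}{s^2}(T'v-U).$$
Put $\rho=(T'/T)V^+-U$. By (6), $T'v-U\le\rho+O_m(\Lambda\sqrt T)$. Moreover, $J\sqrt T/s^2=\sqrt{J/L}\le s/L$. Combining these facts with (16) gives
$$\rho\le O_m(\mathcal E)+\frac{ZJ}{s^2}\,\rho.$$
By (5), $ZJ/s^2\le1/2$. Hence $\rho\le O_m(\mathcal E)$. ∎

## Appendix F. Proof of the Fourth-Root Interpolation Theorem

Feasibility follows from the meter. If $\varepsilon>\sqrt{J/T}$, Proposition 1 gives fluid regret $O_m(\Lambda\sqrt{JT})$, which implies (7) and (8).

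In the second branch of Algorithm 1, Lemma 1 bounds the fluid regret by $4\Lambda T\varepsilon+\Lambda+\sqrt{2m\Lambda T}$. This implies (8). It also implies (7), because $T<\gamma_0\Lambda s^2$.

Now consider the main regime. Couple CABP with the unmetered run of its first two phases. Let $R_0$ and $z_0$ be the revenue and excess consumption of exploration, so that $g(z_0)\le\Lambda n\le2\Lambda s^2$. Suppose that $Z\le\gamma_1\log T$, and let $z$ be the planning excess.

If $g(z)\le8\Lambda s^2$, the capacity left after planning is
$$\ell b-z_0-z\ge(\ell-10\Lambda s^2)\,b\ge\mathbf 1.$$
Remaining capacity never increases, so the meter has not intervened, and Lemma 1 applies to the closing phase. If instead $g(z)>8\Lambda s^2$, the penalty $T$ in $F$ cancels all revenue credited to the three phases. So, given the exploration data, the expected revenue is at least
$$R_0-g(z_0)+U+\ell\Phi(\tilde y)-\Lambda-\sqrt{2m\Lambda\ell}.$$

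Let $\Xi$ be this expression with $U$ replaced by its lower bound from Theorem 1. It is defined for all exploration data, and $\Xi\le T$. Lemma 3 therefore gives $V^{\rm CABP}\ge\mathbb E\Xi-1$. We have
$$\mathbb E[R_0-g(z_0)]\ge n\Phi(y^\circ)-\Lambda\sqrt{mn}\ge nv-O_m(\Lambda s+\Lambda T\varepsilon).$$
In addition,
$$\Phi(\tilde y)\ge v-4\Lambda\bar\varepsilon,\qquad \sqrt{\Lambda\ell}\lesssim\Lambda s,\qquad \mathbb EZ\lesssim L,\qquad v\ge(V^+-\Lambda)/T.$$
Together these give $V^{\rm CABP}\ge V^+-O_m(\Lambda s+\Lambda T\varepsilon)$, which proves (7). Finally, (8) follows from (7), the inequality $s\le\sqrt T$, and Lemma 1 applied to the original instance. ∎

## Appendix G. A Stopping Problem in Three Dimensions

Notation in this appendix and the next is local, and all constants are absolute.

Let $w_0,\dots,w_3$ be the vectors $(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs. They form a regular tetrahedron and sum to zero. Define $\phi(x)=\max_iw_i\cdot x$. This function is sublinear, and $|x|/3\le\phi(x)\le|x|$. Let $\operatorname{gap}(x)$ be the difference between the two largest values among the $w_i\cdot x$. It is $2$-Lipschitz.

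Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb R^3$ with density proportional to $(1-|x|^2)_+^2$, and let $S_t=\xi_1+\dots+\xi_t$. For stopping times $\tau$, define
$$\mu=\inf_{1\le\tau\le T}\frac{\mathbb E\phi(S_\tau)}{\mathbb E\tau},\qquad D(\tau)=\mathbb E[\phi(S_\tau)-\mu\tau].$$
The number $\mu$ is a break-even rate of the kind used by Gittins (1979). Taking $\tau=T$ shows that $\mu\le T^{-1/2}$.

**Lemma 6 (Cost of an abandoned search).** *There is $c_1\in(0,1]$ such that the following hold for all large $T$. Stopping times take values in $\{0,\dots,T\}$ and may use independent randomization.*

1. *Every $\tau$ has $D(\tau)\ge0$. Some $\tau^*$ has $D(\tau^*)=0$ and $\mathbb E\phi(S_{\tau^*})\ge c_1\sqrt T$. In particular, $\mu\ge c_1/\sqrt T$.*
2. *For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, if $1\le n\le T$ and $\mathbb P(\tau\ge n)\ge\alpha$, then $D(\tau)\ge c_\alpha\sqrt n$ or $\mathbb E\phi(S_\tau)\ge c_\alpha\sqrt T$.*

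**Proof.** Define the value of continuing,
$$\Psi(t,z)=\sup_{0\le\rho\le T-t}\mathbb E\big[\mu\rho-\phi(z+S_\rho)+\phi(z)\big]\ge0.$$
By the definition of $\mu$, $\Psi(0,0)=0$. The Snell envelope $\mu t-\phi(S_t)+\Psi(t,S_t)$ is a supermartingale, so
$$D(\tau)\ge\mathbb E\Psi(\tau,S_\tau)\ge0.\tag{17}$$
The infimum of $D$ over $1\le\tau\le T$ is zero. Finite-horizon optimal stopping provides a $\tau^*\ge1$ that attains it. By (17), $\Psi(\tau^*,S_{\tau^*})=0$ almost surely.

*Step 1: the last rounds have little value.* We claim that for a small $\eta_0\in(0,1/2]$ and all $1\le t\le\eta_0T$,
$$\Psi(T-t,x)\le\min\{\mu t,\ \operatorname{gap}(x)/8\}.\tag{18}$$
The first bound follows from convexity of $\phi$. For the second, let $i,i'$ be the top two indices at $x$. Put $d=\operatorname{gap}(x)$ and $X_k=d+(w_i-w_{i'})\cdot S_k$. For any stopping time $\rho\le t$, keeping only these two indices in the maximum gives
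$$\mathbb E\phi(x+S_\rho)-\phi(x)\ge\tfrac12(\mathbb E|X_\rho|-d)\ge0.$$

We also have $\mathbb E\rho\lesssim\sqrt t\,\mathbb E|X_\rho|$. This is immediate if $d\ge\sqrt t$. Otherwise, let $\rho'$ be the minimum of $\rho$ and the first time that $|X_k|\ge\sqrt t$. Then $|X_{\rho'}|\le3\sqrt t$, so
$$\mathbb E\rho'\lesssim\mathbb EX_{\rho'}^2\lesssim\sqrt t\,\mathbb E|X_{\rho'}|,\qquad \mathbb E(\rho-\rho')\le t\,\mathbb P(|X_{\rho'}|\ge\sqrt t)\le\sqrt t\,\mathbb E|X_{\rho'}|,$$
and $\mathbb E|X_{\rho'}|\le\mathbb E|X_\rho|$.

For small $\eta_0$ we thus have $\mu\mathbb E\rho\le\frac18\mathbb E|X_\rho|$. The value of $\rho$ is then at most $\frac18\mathbb E|X_\rho|-\frac12(\mathbb E|X_\rho|-d)\le d/8$. This proves (18).

*Step 2: restarting away from the origin is profitable.* Let $1\le t\le\eta_0T$ and $\phi(z)\ge8\mu t$. Put $\rho=\min\{\tau^*,T-t\}$. Since $D(\tau^*)=0$, (18) gives
$$D(\rho)\le\mathbb E\big[\Psi(T-t,S_\rho);\ \tau^*>T-t\big]\le\tfrac18\mathbb E\min\{\phi(z),\operatorname{gap}(S_\rho)\}.$$

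The four diagonal sign matrices $O$ with determinant one preserve $\phi$ and the law of the walk. They permute the $w_i$ transitively. Applying the rule $\rho$ to the walk $O^{-1}S$ shows that
$$\Psi(t,z)\ge-D(\rho)+\mathbb E\big[\phi(z)+\phi(S_\rho)-\phi(z+OS_\rho)\big].$$
The bracket is always nonnegative. Some index $i$ has $w_i\cdot z\le0$, and for each outcome some $O$ makes $i$ a top index of $OS_\rho$. For that $O$, the bracket is at least $\min\{\phi(z),\operatorname{gap}(S_\rho)\}$. Averaging over the four matrices gives
$$\Psi(t,z)\ge\tfrac18\mathbb E\min\{\phi(z),\operatorname{gap}(S_\rho)\}.\tag{19}$$
This is positive for $z\ne0$, because $\rho\ge1$ and each $S_k$ with $k\ge1$ has a density.

*Step 3: with constant probability, $\tau^*=T$.* The function $1/|x|$ is superharmonic in $\mathbb R^3$ and the steps are rotation invariant. So $1/|S_k|$, $k\ge1$, is a supermartingale. By the local limit theorem for bounded densities (Bhattacharya and Rao, 1976, Theorem 19.1), the density of $S_t$ is $O(t^{-3/2})$. Hence $\mathbb E|S_t|^{-1}\lesssim t^{-1/2}$, and the maximal inequality gives
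$$\mathbb P\Big(\inf_{k\ge t}|S_k|\le r\Big)\lesssim r/\sqrt t.\tag{20}$$

Let $E_\eta$ be the event that $\phi(S_t)\ge8\mu t$ for all $1\le t\le\eta T$. A failure at $t\in[2^k,2^{k+1})$ requires $|S_t|\le48\mu2^k$. By (20),
$$\mathbb P(E_\eta^c)\lesssim\sum_{2^k\le\eta T}\mu2^{k/2}\lesssim\sqrt\eta.\tag{21}$$

Fix $\eta_1\le\eta_0$ with $\mathbb P(E_{\eta_1})\ge3/4$, and let $t_1=\lfloor\eta_1T\rfloor$. By the central limit theorem, there is $a>0$ such that $\operatorname{gap}(S_{t_1})\ge2a\sqrt T$ with probability at least $3/4$ for large $T$. By Donsker's theorem, the independent event $\max_{t_1\le k\le T}|S_k-S_{t_1}|\le a\sqrt T/2$ has probability bounded below. So, with probability bounded below, $E_{\eta_1}$ holds and
$$\operatorname{gap}(S_k)\ge a\sqrt T>2\qquad\text{for all }t_1\le k\le T.$$

On this event, $\Psi(k,S_k)>0$ for all $1\le k<T$, almost surely. For $k\le t_1$ this is (19). For later $k$, the function $\phi$ is linear on the unit ball around $S_k$, so one more step gains $\mu$. Here $\mu>0$, since $\mu\mathbb E\tau^*=\mathbb E\phi(S_{\tau^*})>0$.

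Thus $\tau^*=T$ on this event, and $\phi(S_T)\ge a\sqrt T/6$. This proves part 1. Restricting the expectation in (19) to the same event gives
$$\Psi(t,z)\gtrsim\min\{\phi(z),\sqrt T\}\qquad\text{if }1\le t\le\eta_0T\text{ and }\phi(z)\ge8\mu t.\tag{22}$$

*Step 4: proof of part 2.* By (20) and (21), we can choose $\eta\le\eta_0$ and $\zeta\in(0,1)$, depending only on $\alpha$, with the following property. Outside an event of probability $\alpha/2$, the event $E_\eta$ holds and $\phi(S_t)\ge\zeta\sqrt n$ for all $t\ge n$.

If $\mathbb P(\tau>\eta T)\ge\alpha/4$, then $\mathbb E\phi(S_\tau)\ge\mu\mathbb E\tau\ge c_1\alpha\eta\sqrt T/4$. Otherwise, with probability at least $\alpha/4$, the good event holds and $n\le\tau\le\eta T$. Then (17) and (22) give $D(\tau)\gtrsim\alpha\zeta\sqrt n$. ∎

## Appendix H. Proofs of the Lower Bounds

For Theorem 3 it suffices to prove each of the two terms separately, and to use the construction that gives the larger one. Resources beyond the third are never consumed. All envelopes equal $\mathbf 1$.

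### H.1 The instances

Every offer is purchased. The *safe* product has price $p=1/(1+\mu/4)\ge4/5$ and consumes exactly $1/2$ of each of the three resources. There are also $J-1$ *variable* products with price $1$. Variable product $a$ has a scale $\omega_a\in[1/2,3/2]$ and consumes
$$\frac12+\frac{\omega_a}8\,(w_i-w_0)\cdot\xi\ \in[0,1]$$
of resource $i=1,2,3$. The means do not depend on the scales, and they are predicted exactly.

Let $N$ be the total number of offers and $\tau$ the number of variable offers. Let the $k$th variable offer be of product $a_k$ and use noise $\xi_k$. Put $Y=\sum_{k\le\tau}\omega_{a_k}\xi_k$. For a fixed instance, $\tau$ is a randomized stopping time of $(\xi_k)$, and $\mathbb EY=0$. Revenue equals $p(N+\mu\tau/4)$.

The three capacity constraints, together with $N\le T$, say that
$$T-N\ge\tfrac14\big(\phi(Y)-w_0\cdot Y\big).\tag{23}$$
So every feasible policy satisfies
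$$V^\pi/p\le T+\tfrac14\mathbb E[\mu\tau-\phi(Y)].\tag{24}$$

Fix $\delta\in(0,1/2]$. In instance $0$, all scales equal $1+\delta$. In instance $a\ge1$, the scale of product $a$ is lowered to $1-\delta$.

In instance $0$, offering the safe product under the meter earns $p(T-1)$. By (24),
$$V^\star-V^\pi\ge\tfrac p4\big(D(\tau)+\delta\,\mathbb E_0\phi(S_\tau)\big)-1.\tag{25}$$

In instance $a$, consider the metered policy that offers product $a$ until time $\tau^*$ and the safe product afterwards. For this policy, $T-N\le2+\frac14(\phi(Y)-w_0\cdot Y)$. Since $\phi(S_t)$ is a submartingale,
$$\mathbb E(T-N)\le2+\tfrac{1-\delta}4\mathbb E\phi(S_{\tau^*})\le2+\tfrac14\sqrt T.$$
This policy also has $\tau\ge\tau^*-(T-N)$. Lemma 6 and $\mu\le T^{-1/2}$ now give $V^\star/p\ge T+\delta c_1\sqrt T/4-3$.

For an arbitrary feasible policy, $\mathbb E_a|Y-S_\tau|\le\delta\sqrt{\mathbb E_a\tau}$ and $D(\tau)\ge0$. By (24), its regret in instance $a$ satisfies
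$$V^\star-V^\pi\ge\tfrac{p\delta}4\big(c_1\sqrt T-\sqrt{\mathbb E_a\tau}\big)-3.\tag{26}$$

### H.2 The fourth-root term

First suppose that $J\le c_0T$ for a small constant $c_0$. Set $\delta=(J/T)^{1/4}$ and $\alpha=c_1^2/16$.

The square root of the density of $\xi$ is Lipschitz and compactly supported. Hence $(1+\delta)\xi$ and $(1-\delta)\xi$ are at Hellinger distance $O(\delta)$. The total variation distance between $k$ independent copies of each is therefore at most $\gamma\delta\sqrt k$, for an absolute constant $\gamma$. Set
$$k=\big\lfloor(\alpha/(\gamma\delta))^2\big\rfloor,\qquad n=\lceil\alpha(J-1)k\rceil.$$
For small $c_0$, we have $k\ge1$, $n\asymp\sqrt{JT}$, and $n\le\alpha T$.

If $\mathbb P_0(\tau\ge n)\ge\alpha$, then Lemma 6 and (25) show that the regret in instance $0$ is at least a constant times $\min\{\sqrt n,\delta\sqrt T\}$, minus one.

Otherwise, let $N_a$ count the offers of product $a$. Some variable product has $\mathbb E_0[N_a;\tau<n]\le\alpha k$. By Markov's inequality,
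$$\mathbb P_0(\tau<n,\ N_a\le k)\ge1-2\alpha.$$
This event depends on the outcomes of product $a$ only through the first $k$ of them. Thus $\mathbb P_a(\tau<n)\ge1-3\alpha$, and $\mathbb E_a\tau\le4\alpha T=c_1^2T/4$. By (26), the regret in instance $a$ is at least $pc_1\delta\sqrt T/8-3$.

In both cases the regret is $\Omega((JT)^{1/4})$ for large $T$. If $c_0T<J\le T$, use the construction with $\lfloor c_0T\rfloor$ products, and add products that are never purchased.

### H.3 The prediction-error term

This is the standard bandit construction (Auer et al., 2002). All products have price $1$, zero consumption, and predicted revenue $1/2$. Let $\eta=\frac14\min\{\varepsilon,\sqrt{J/T}\}$. In instance $a$, product $a$ is purchased with probability $1/2+\eta$ and the others with probability $1/2$. Under $\mathbb P_0$, all these probabilities are $1/2$.

The divergence per offer of $a$ is at most $4\eta^2$. Pinsker's inequality gives $\mathbb E_aN_a\le\mathbb E_0N_a+T\eta\sqrt{2\mathbb E_0N_a}$. Averaging over $a$,
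$$\frac1J\sum_a\mathbb E_aN_a\le\frac TJ+T\eta\sqrt{\frac{2T}J}\le\frac67T.$$
So some instance has regret at least $T\eta/7$. This completes the proof of Theorem 3. ∎

### H.4 Proof of Proposition 2

Use instance $0$ of Section H.1 with $J=2$ and $\delta=1/2$. The safe product is mean-dominated, and $\mathrm{OPT}=T$. By (24), $V^\star\le pT$. Hence $\mathrm{OPT}-V^\star\gtrsim\mu T\gtrsim\sqrt T$.

A policy that never offers the safe product has $N=\tau$. By (23),
$$T-\mathbb E\tau\ge\tfrac38\mathbb E\phi(S_\tau)\ge\tfrac38\mu\,\mathbb E\tau.$$
Its revenue is therefore at most $T/(1+3\mu/8)$, whereas $V^\star\ge(T-1)/(1+\mu/4)$. The difference is $\Omega(\sqrt T)$.

If a policy offers the safe product with probability at most $1/T$, stop it just before the first such offer. This changes its expected revenue by at most one. ∎
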